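# A Large-Update Interior-Point Method for Cartesian $P_*(\kappa)$-LCP Over Symmetric Cones with Worst-Case $\log\log(1/\varepsilon)$ Complexity in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract** We propose a large-update interior-point algorithm for the Cartesian $P_*(\kappa)$ linear complementarity problem over a symmetric cone of rank $r$ and dimension $n$. Given $\kappa$ and a well-centered strictly feasible starting point, it reaches complementarity gap $\varepsilon$, in exact real arithmetic, after
$$O\Big(\min\Big\{(1+\kappa)\sqrt r\log\frac r\varepsilon,\ \ n^7D^6\log^5\big((2+\kappa)n\big)+n^6D^4\log\log\frac r\varepsilon\Big\}\Big)$$
Newton systems, where $D$ is the algebraic degree of the central path. We always have $D\le2^n$, and $D$ is polynomial in $n$ if the rank of the cone or of the linear transformation is fixed. In fixed dimension the bound is thus $O(\log^5(2+\kappa)+\log\log(1/\varepsilon))$, uniformly in the data. Neither strict complementarity nor nondegeneracy is assumed.

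**Keywords** Cartesian $P_*(\kappa)$ property · Symmetric cone · Euclidean Jordan algebra · Interior-point method · Large-update method · Degree of the central path

## 1 Introduction

Since the work of Faybusovich [1], Euclidean Jordan algebras have been the standard setting for interior-point methods (IPMs) over symmetric cones. Let $\mathcal J=\mathcal J_1\times\dots\times\mathcal J_N$ be a product of simple Euclidean Jordan algebras with dimensions $n_\nu$ and ranks $r_\nu$. Let $\mathcal K$ be its cone of squares, $n=\sum n_\nu$ and $r=\sum r_\nu$. We study the symmetric cone linear complementarity problem (SCLCP)
$$x,s\in\mathcal K,\qquad \mathcal Qx+\mathcal Rs=q,\qquad\langle x,s\rangle=0, \tag{1}$$
where the linear maps $\mathcal Q,\mathcal R:\mathcal J\to\mathcal J$ have the Cartesian $P_*(\kappa)$ property:
$$\mathcal Qa+\mathcal Rb=0\quad\Longrightarrow\quad\langle a,b\rangle\ge-4\kappa\sum_{\nu=1}^N\max\big\{0,\langle a^{(\nu)},b^{(\nu)}\rangle\big\}. \tag{2}$$
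The standard form $s=\mathcal A(x)+q$ is the case $\mathcal Q=-\mathcal A$, $\mathcal R=I$. Primal-dual semidefinite and second-order cone programs also have this form, with $\kappa=0$ and $\operatorname{rank}\mathcal Q$ equal to the number of independent equality constraints.

Luo and Xiu [2] developed path-following methods for the standard form. Zangiabadi, Sayadi Shahraki and Mansouri [3] proved the bound $O((1+2\kappa)\sqrt r\log r\log(r/\varepsilon))$ for a large-update method based on a kernel function; see also [4]. The best known bound over general symmetric cones is $O((1+\kappa)\sqrt r\log(r/\varepsilon))$, attained for instance by the small-update method of [5]. For the nonnegative orthant, Ma, Végh and Vladu [6] recently reduced the cost of halving the gap to $O(\min\{\sqrt n(1+\kappa),n^{9/8}\sqrt{1+\kappa}\})$ iterations. In all these bounds a power of $1+\kappa$ multiplies $\log(1/\varepsilon)$.

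More is known for linear optimization. Vavasis and Ye [7] removed the dependence on $\varepsilon$, and Allamigeon et al. [8] obtained the data-independent bound $O(2^nn^{1.5}\log n)$. Both results use polyhedral structure. For semidefinite optimization, superlinear convergence is classical under strict complementarity [9]. Without that assumption it has been approached through the ramification of central paths [10, 11]. Superlinear convergence, however, describes the tail of the iteration on a fixed instance, and does not say when the tail begins. Operation counts that are doubly logarithmic in the accuracy are known in fixed dimension for Renegar's algebraic algorithms [12], which are not IPMs.

The aim of this paper is a global bound of the latter kind for an IPM whose iterations have the usual cost. From a well-centered start, our algorithm solves
$$O\Big(n^7D^6\log^5\big((2+\kappa)n\big)+n^6D^4\log\log\frac r\varepsilon\Big) \tag{3}$$
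Newton systems, where $D\le 2^n$ is the degree of the central path. It also never needs more than $O((1+\kappa)\sqrt r\log(r/\varepsilon))$ of them. From the less restrictive start used in [3], a one-time centering cost of $O((1+\kappa)\sqrt r\log 2r)$ is added. To our knowledge, (3) is the first $o(\log(1/\varepsilon))$ iteration bound for an IPM over general symmetric cones that depends on the data only through $n$ and $\kappa$. Since $D$ may be exponential in $n$, it improves on the known bounds only when $\kappa$ or $\log(1/\varepsilon)$ is large compared with a polynomial in $n$ and $D$.

The predictor is simple. To divide $\mu$ by a given factor, it repeats, in the current scaling, the displacement observed the last time $\mu$ was divided by that factor. If this fails, the update is split into two smaller ones. We show that the number of failures for each factor is bounded independently of $\varepsilon$.

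Several ingredients are borrowed. Iterating on the scaling point alone, and the resulting linear system, are due to Permenter [13]; on feasible pairs the direction is Darvay's [14]. Squaring and square-rooting a refinement factor resembles Abbott's root refinement [15]. The piecewise linear shape of central paths on a logarithmic scale underlies [8, 16], and their degree is studied in [17]. Our inner loop combines higher-order extrapolation, as in [18], with a derivative estimate in the manner of Yomdin [19].

## 2 Preliminaries

### 2.1 Euclidean Jordan Algebras and Symmetric Cones

We use standard facts from [20]. The identity is $e$, the inner product is $\langle x,y\rangle=\mathbf{Tr}(x\circ y)$, $P$ is the quadratic representation, and $x\preceq y$ means $y-x\in\mathcal K$. Operators carry the operator norm, and $\log$ has base 2.

For $w\in\operatorname{int}\mathcal K$ put $S_w=P(w^{1/2})$. This operator is positive definite, $S_w^2=P(w)$ and $S_we=w$. The eigenvalues of $P(w)$ are among the products $\lambda_i(w)\lambda_j(w)$. Let $G$ be the group generated by the $S_w$. Every $g\in G$ preserves $\mathcal K$ and each $\mathcal J_\nu$, and satisfies
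$$P(gy)=gP(y)g^*,\qquad (gy)^{-1}=g^{-*}y^{-1}.$$
Moreover, $g=S_{ge}O$ with $O$ orthogonal and $Oe=e$.

The Thompson distance $\operatorname{dist}(w,w')$ is the least $\rho\geq0$ with $\exp(-\rho)w\preceq w'\preceq\exp(\rho)w$. It is a complete $G$-invariant metric on $\operatorname{int}\mathcal K$. For $B>0$ and $0\le\zeta\le1/2$, the definition gives
$$u\succeq e/B,\quad\|a-u\|\le\zeta/B\quad\Longrightarrow\quad a\in\operatorname{int}\mathcal K,\quad\operatorname{dist}(a,u)\le2\zeta. \tag{4}$$

The next lemma shows that $S_w$ is stable however ill-conditioned $w$ is.

**Lemma 1** *If $\operatorname{dist}(w,w')\le\rho\le1/10$, then $\|S_w^{-1}S_{w'}-I\|\le3r^2\rho$.*

*Proof* Put $S=S_w$, $T=S_{w'}$, $y=S^{-1}w'$ and $Y=S^{-1}T-I$. Since $T^2=SP(y)S$,
$$SY+YT=HT,\qquad H:=(P(y)-I)ST^{-1}.$$
We have $\|ST^{-1}\|^2=\|P(y)^{-1}\|\le\exp(2\rho)$, so $\|H\|\le(\exp(2\rho)-1)\exp(\rho)\le3\rho$.

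Write $S=\sum s_i\Pi_i$ and $T=\sum t_j\Pi_j'$ with orthogonal eigenprojections. Each sum has at most $r^2$ terms, and $\Pi_iY\Pi'_j=\frac{t_j}{s_i+t_j}\Pi_iH\Pi'_j$. For unit vectors $a,b$, the Cauchy–Schwarz inequality gives
$$|\langle a,Yb\rangle|\le\|H\|\sum_i\|\Pi_ia\|\sum_j\|\Pi'_jb\|\le r^2\|H\|.\qquad\square$$

### 2.2 Algebraic Functions

The degree of a complex affine variety is the sum of the degrees of its irreducible components. It satisfies Bézout's inequality $\deg(V\cap W)\le\deg V\deg W$, and it does not increase on passing to the closure of a linear image [21]. The Zariski closure of a real-analytic arc is irreducible.

We say that a real function $f$ *has degree at most $k$* if $p(t,f(t))\equiv0$ for a nonzero real polynomial $p$ of total degree at most $k$. A complex polynomial suffices, since we may take its real or imaginary part.

On a logarithmic scale, a bounded function of this kind is nearly constant away from a few points.

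**Lemma 2** *Let $f:[1,\infty)\to[-1,1]$ be continuous and of degree at most $k$. There is a set $E\subset\mathbb R$ of at most $k$ points with the following property. If an interval $I\subset[0,\infty)$ has distance at least $\Delta\ge1$ from $E$, then the oscillation of $f(2^\tau)$ over $\tau\in I$ is at most $8\cdot2^{(2-\Delta)/k}$.*

*Proof* Write $p(t,y)=\sum_{i=0}^kt^ip_i(y)$ and $c_i=\max_{[-1,1]}|p_i|$. The convex function $\max_{i:c_i>0}(\log c_i+i\tau)$ has at most $k$ breakpoints; let $E$ be the set of these.

One index $i$ attains the maximum throughout the $\Delta$-neighborhood of $I$. For $\tau\in I$, comparison at $\tau\pm\Delta$ gives $c_l2^{l\tau}\le2^{-|l-i|\Delta}c_i2^{i\tau}$ for all $l$. Since $p(2^\tau,f(2^\tau))=0$,
$$|p_i(f(2^\tau))|\le2c_i\sum_{l\ge1}2^{-l\Delta}\le2^{2-\Delta}c_i .$$

The values $f(2^\tau)$, $\tau\in I$, fill an interval $I'\subset[-1,1]$ of some length $\ell$. If $\ell>0$, Chebyshev's bound on the growth of a polynomial outside an interval yields $c_i\le(8/\ell)^k\sup_{I'}|p_i|$. Hence $(\ell/8)^k\le2^{2-\Delta}$. □

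For short steps we use the differences $\nabla_h^Mf(t)=\sum_{i=0}^M(-1)^i\binom Mif(t-ih)$.

**Lemma 3** *Let $f:[a,b]\to[-1,1]$ be analytic and of degree at most $k$, and let $M\ge1$. There is a set $E\supset\{a,b\}$ of $O(Mk^2)$ points such that $|\nabla_h^Mf(t)|\le2^{-M}$ whenever $[t-Mh,t]\subset[a,b]$ has distance at least $4Mh$ from $E$.*

*Proof* By analyticity we may take $p$ irreducible. Then $p_y(t,f(t))\not\equiv0$. Implicit differentiation and induction give
$$p_y(t,f)^{2l-1}f^{(l)}=A_l(t,f),\qquad\deg A_l\le2lk.$$
If $p$ divides $A_l$, then $f^{(l)}\equiv0$. Otherwise $f^{(l)}$ has at most $2lk^2$ zeros, by Bézout's theorem. Let $E$ consist of $a$, $b$ and the isolated zeros of $f^{(M)}$ and $f^{(M+1)}$. Then $|f^{(M)}|$ is monotone between consecutive points of $E$.

Let $\xi\in[a,b]$ have distance at least $4Mh$ from $E$. On an interval of length $4Mh$ on one side of $\xi$ we have $|f^{(M)}|\ge|f^{(M)}(\xi)|$. The $M$-th difference with step $4h$ on that interval is at most $2^M$ in absolute value. The mean value theorem for differences therefore gives $(4h)^M|f^{(M)}(\xi)|\le2^M$. By the same theorem, $\nabla^M_hf(t)=h^Mf^{(M)}(\xi)$ for some $\xi\in[t-Mh,t]$, and the claim follows. □

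## 3 Interior-Point Algorithm for Cartesian $P_*(\kappa)$-SCLCPs

We first define the search direction, then study the central path, and finally state the algorithm. Throughout,
$$\chi=\sqrt{1+4\kappa},\qquad\gamma=\frac1{8\chi^2\sqrt r},\qquad t=\mu^{-1/2}.$$

### 3.1 The Search Direction

The following estimate is standard; compare [3, Lemmas 6 and 7].

**Lemma 4** *If $g\in G$ and $\mathcal Qga+\mathcal Rg^{-*}b=0$, then $\|a-b\|\le\chi\|a+b\|$.*

*Proof* The pairs $(ga,g^{-*}b)$ and $(a,b)$ have the same blockwise inner products. Since $4\langle a^{(\nu)},b^{(\nu)}\rangle\le\|a^{(\nu)}+b^{(\nu)}\|^2$, property (2) gives $\langle a,b\rangle\ge-\kappa\|a+b\|^2$. Now use $\|a-b\|^2=\|a+b\|^2-4\langle a,b\rangle$. □

In particular, $\mathcal QS_w-\mathcal RS_w^{-1}$ is invertible. For $w\in\operatorname{int}\mathcal K$ and $t>0$, the *Newton system*
$$\mathcal QS_w(e+d)+\mathcal RS_w^{-1}(e-d)=tq \tag{5}$$
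thus has a unique solution $d$. Our proximity measure is $\delta(w,t)=\chi\|d\|$. If $\delta(w,t)<1$, then
$$x=S_w(e+d)/t,\qquad s=S_w^{-1}(e-d)/t \tag{6}$$
is a strictly feasible pair, with $\langle x,s\rangle=(r-\|d\|^2)/t^2$. A *Newton step* replaces $w$ by the Nesterov–Todd scaling point of this pair,
$$w_+=S_wy,\qquad y=\big((e+d)\circ(e-d)^{-1}\big)^{1/2}.$$

If $g\in G$ and $ge=w$, using $(g,g^{-*})$ in place of $(S_w,S_w^{-1})$ in (5) changes $d$ only by an orthogonal map. Applying Lemma 4 to $(a-d,b+d)$, we obtain
$$\mathcal Qg(e+a)+\mathcal Rg^{-*}(e+b)=tq\quad\Longrightarrow\quad\delta(ge,t)\le\frac\chi2\big(\|a-b\|+\chi\|a+b\|\big). \tag{7}$$

We assume that a point $w^0$ with $\delta(w^0,1)\le1/16$ is given. This is what we mean by a *well-centered start*. For example, $w^0=x^0$ qualifies if $(x^0,s^0)$ is strictly feasible and $x^0\circ s^0=e$. Section 4.4 treats the starting points of [3].

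### 3.2 The Central Path and the Proximity Measure

The $\mu$-center is the pair $(w,w^{-1})/t$, where $w\in\operatorname{int}\mathcal K$ solves
$$\mathcal Qw+\mathcal Rw^{-1}=tq. \tag{8}$$

**Lemma 5** *Let $t\ge1$ and $\delta=\delta(w,t)$.*

(a) *If $\delta\le1/2$, then $\delta(w_+,t)\le\delta^2$.*

(b) *If $\delta\le1/16$ and $t\le t'\le(1+\gamma)t$, then $\delta(w,t')\le1/4$.*

(c) *Equation (8) has a unique solution $w(t)\in\operatorname{int}\mathcal K$, which is analytic in $t$. If $\delta\le1/2$, then $\operatorname{dist}(w,w(t))\le3\delta$.*

(d) *If $\rho=\operatorname{dist}(w,w(t))\le1$, then $\delta\le2\chi^2\sqrt r\,\rho$.*

*Proof* (a) Apply (7) with $g=S_wS_y$ and $a=b=(e-d^2)^{1/2}-e$, noting that $\|a\|\le\|d\|^2$.

(b) Let $t'=(1+\gamma')t$. Apply (7) at $t'$ with $g=S_w$ and $a,b=\gamma'e\pm(1+\gamma')d$. This gives $\delta(w,t')\le(1+\gamma)\delta+\chi^2\gamma\sqrt r\le1/4$.

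(c) For $\delta\le1/2$ we have $\operatorname{dist}(w,w_+)\le\operatorname{artanh}\|d\|\le4\delta/3$. By (a), repeated Newton steps converge to a solution of (8) within distance $\frac43\sum_{i\geq0}\delta^{2^i}\le3\delta$ of $w$. Starting from $w^0$, parts (a) and (b) then give existence for every $t\ge1$.

Suppose that $w,w'$ both solve (8), and put $u=S_w^{-1}w'$. The blockwise inner products of $(w-w',w^{-1}-w'^{-1})$ are $-\mathbf{Tr}\big((u+u^{-1}-2e)^{(\nu)}\big)\le0$. By (2) they all vanish, so $u=e$. Finally, the Jacobian $\mathcal Q-\mathcal RP(w)^{-1}=(\mathcal QS_w-\mathcal RS_w^{-1})S_w^{-1}$ is invertible, which gives analyticity.

(d) Put $u=S_w^{-1}w(t)$, and apply (7) with $a=u-e$ and $b=u^{-1}-e$. This gives $\delta\le\chi\sqrt r\,(\sinh\rho+\chi(\cosh\rho-1))\le2\chi^2\sqrt r\rho$. □

A *short step* is an increase of $t$ as in (b), followed by one Newton step. It preserves $\delta\le1/16$.

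For $\beta\ge1$, define the *scaled displacement*
$$u_\beta(t)=S_{w(t)}^{-1}\,w(\beta t).$$
The next bound adapts [13, Theorem 3.1] to property (2).

**Lemma 6** *For $u=u_\beta(t)$ and $B=2\chi^2r\beta$ we have $\mathbf{Tr}(u+u^{-1})\le B$. In particular, $\|u\|\le B$ and $u\succeq e/B$.*

*Proof* Apply (2) to $(\beta w(t)-w(\beta t),\ \beta w(t)^{-1}-w(\beta t)^{-1})$. The blockwise inner products of this pair are
$$(1+\beta^2)r_\nu-\beta\,\mathbf{Tr}\big((u+u^{-1})^{(\nu)}\big)\le(1+\beta^2)r_\nu .$$
Hence $\beta\,\mathbf{Tr}(u+u^{-1})\le(1+4\kappa)(1+\beta^2)r$. □

Let $\Gamma\subset\mathbb C^{1+n}$ be the Zariski closure of $\{(t,w(t)):t\ge1\}$. We call $D=\deg\Gamma$ the *degree of the central path*. It appears only in the analysis.

Put $n'=\sum n'_\nu$, where $n_\nu'=1$ if $r_\nu=2$ and $n'_\nu=n_\nu$ otherwise. The classification of simple algebras gives $n'\le3r^2$. If all $r_\nu\le2$, then $n'=N$.

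**Proposition 1** *The set $\Gamma$ is an irreducible curve, and with $m=\operatorname{rank}\mathcal Q$,*
$$D\le\min\big\{2^n,\ (r+1)^{m+1},\ (2n+2)^{n'+1}\big\}.$$

*Proof* Near a point of the path, the complex solutions of (8) form a smooth curve, because the Jacobian is invertible. Each polynomial system below is locally equivalent to (8). In each case, therefore, the closure of the path is a one-dimensional component of the solution set.

The system $\mathcal Qw+\mathcal Rz=tq$, $w\circ z=e$ has $n$ linear and $n$ quadratic equations. Bézout's inequality and projection give $D\le2^n$.

The pairs $(t,z)$ with $\mathcal Rz-tq\in\operatorname{range}\mathcal Q$ form a linear space of dimension $m+1$, since $[\mathcal Q\ \mathcal R]$ is onto. On this space,
$$\mathcal Q\big(\det(z)z^{-1}\big)+\det(z)(\mathcal Rz-tq)=0$$
amounts to $m$ polynomial equations of degree at most $r+1$. Under $w=z^{-1}$, a hyperplane in $(t,w)$ becomes one more such equation. Thus $D\le(r+1)^{m+1}$.

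For the last bound, modify the first system on each block of rank 2. There, substitute $z^{(\nu)}=\xi_\nu(\mathbf{Tr}(w^{(\nu)})e^{(\nu)}-w^{(\nu)})$ and impose only $\xi_\nu\det w^{(\nu)}=1$. Add a generic hyperplane in $(t,w)$. Its $D$ intersection points with $\Gamma$ lift to isolated solutions.

Split the unknowns into $w$ and the remaining $n'+1$. There are $n+1$ equations of bidegree at most $(1,1)$ and $n'$ of bidegree at most $(2,1)$. By the two-homogeneous Bézout theorem [22], the number of isolated solutions is at most the coefficient of $X^nY^{n'+1}$ in $(X+Y)^{n+1}(2X+Y)^{n'}$. This is at most $2^{n'}\binom{n+n'+1}{n'+1}\le(2n+2)^{n'+1}$. □

### 3.3 The Large-Update Algorithm

For $j\ge0$ put
$$\beta_j=2^{2^j},\qquad B_j=2\chi^2r\beta_j.$$
Then $\beta_j=\beta_{j-1}^2$ and $4r\le B_{j-1}\le B_j\le B_{j-1}^2$ for $j\geq1$. An *update of level $j$* multiplies $t$ by $\beta_j$, so every update divides $\mu$ by at least 4. The algorithm, given in Fig. 1, stores one displacement $U_j$ per level.

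> **Input:** $\kappa$, an accuracy $0<\varepsilon\le1/4$, and $w^0$ with $\delta(w^0,1)\le1/16$.
>
> 1. Let $J\geq0$ be the least integer with $\beta_J^2\ge r/\varepsilon$. Set $U_0=\dots=U_J=e$.
> 2. From $w=w^0$, take Newton steps until $\delta(w,1)\le B_J^{-12}$.
> 3. Set $w:=\text{Update}(w,1,J)$, and return the pair (6) at $t=\beta_J$.
>
> **Procedure** $\text{Update}(w,t,j)$
>
> 1. Predict $\hat w:=S_wU_j$.
> 2. If $\delta(\hat w,\beta_jt)>B_j^{-6}$, the prediction *fails*. In that case:
>    - if $j=0$, recompute $\hat w$ by the inner loop, started at $(w,t)$;
>    - if $j>0$, set $w':=\text{Update}(w,t,j-1)$ and $\hat w:=\text{Update}(w',\beta_{j-1}t,j-1)$.
> 3. Take one Newton step from $\hat w$ at $\beta_jt$, obtaining $w_+$.
> 4. Store $U_j:=S_w^{-1}w_+$, and return $w_+$.

**Fig. 1** The algorithm

The *inner loop* receives $(w,t_0)$ with $\delta(w,t_0)\le1/16$, and returns $\hat w$ with $\delta(\hat w,2t_0)\le B_0^{-6}$. Put
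$$L=\lceil1/\gamma\rceil,\qquad h_0=t_0/L,\qquad\Lambda=\log(nB_0),\qquad M=\lceil10\Lambda\rceil.$$
The loop runs two routines alternately, one Newton system at a time, and stops as soon as either finishes.

*Routine A* takes $L$ short steps of length $h_0$, and then Newton steps until $\delta\le B_0^{-6}$.

*Routine B* works with *accurate* points, meaning those with $\delta\le4^{-M}$. It first makes $w$ accurate by Newton steps. It then performs *sweeps*, and stops once it has an accurate point at $2t_0$. Each sweep starts from the latest accurate point and proceeds as follows.

1. Set $h=h_0$. By short steps and Newton steps, extend the starting point to a list of $M$ accurate points with spacing $h$.
2. Let $t$ be the last parameter in the list plus $h$, and let $w_i$ be the listed point at $t-ih$. Form $\hat w=\sum_{i=1}^M(-1)^{i+1}\binom Miw_i$.
3. End the sweep unless $t\le2t_0$, $\hat w\in\operatorname{int}\mathcal K$ and $\delta(\hat w,t)\le2^{-M/2}$.
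4. Make $\hat w$ accurate by two Newton steps, and append it to the list. If the list now has $2M-1$ points, delete those in even positions and double $h$. Go to step 2.

## 4 Analysis and Complexity of the Algorithm

We count every Newton system as an iteration, including those solved only to test a prediction. The other work per iteration consists of a bounded number of spectral decompositions and matrix operations, and at most one linear combination of $M$ vectors. We first bound the cost of the inner loop and then the number of failed predictions.

### 4.1 Cost of the Inner Loop

**Lemma 7** *The inner loop takes $O(\min\{\chi^2\sqrt r,\ nD^2\Lambda^4\})$ iterations.*

*Proof* By Lemma 5, Routine A takes $L+O(\log\log B_0)=O(\chi^2\sqrt r)$ iterations.

For Routine B, write $B=B_0$, $S=S_{w(t_0)}$ and $y(t)=S^{-1}w(t)$ for $t\in[t_0,2t_0]$. By Lemma 6, $\mathbf{Tr}\,y\le B$ and $y\succeq e/B$. Each coordinate of $y/B$ in an orthonormal basis is linear in $w(t)$, so it has degree at most $D$. Let $E$ be the union of the $n$ sets given by Lemma 3. Then $|E|=O(nMD^2)$.

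Suppose that $[t-Mh,t]$ has distance at least $4Mh$ from $E$. We claim that the test in step 3 is passed. First, $t\le2t_0$ because $2t_0\in E$. Next, Lemma 5(c) gives
$$\pm\big(S^{-1}w_i-y(t-ih)\big)\preceq6\cdot4^{-M}y(t-ih).$$
Since $\pm a\preceq c$ implies $\|a\|\le\mathbf{Tr}\,c$, each of these errors has norm at most $6B4^{-M}$. Hence
$$\|S^{-1}\hat w-y(t)\|\le\|\nabla_h^My(t)\|+2^M\cdot6B4^{-M}\le7nB2^{-M}.$$
By (4) and Lemma 5(d), $\hat w\in\operatorname{int}\mathcal K$ and $\delta(\hat w,t)\le7nB^32^{-M}\le2^{-M/2}$. This proves the claim.

Consider a sweep that starts at $a$ and ends at $b<2t_0$ with spacing $h$. Then $b-a\ge(M-1)h\ge h_0$. By the claim, $b$ is within $5Mh\le10(b-a)$ of $E$. So the function
$$\omega(t)=\max\Big\{h_0,\min_{\xi\in E}|t-\xi|\Big\}$$
is at most $11(b-a)$ on $[a,b]$, and $\int_a^bdt/\omega\ge1/11$. On the other hand, $\int_{t_0}^{2t_0}dt/\omega\le2|E|(1+\ln L)$. Since $\log L=O(M)$, there are $O(nD^2M^2)$ sweeps.

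Step 1 of a sweep costs $O(M\log M)$ iterations. The spacing doubles at most $\log L$ times, and each spacing costs $O(M)$ iterations. A sweep therefore costs $O(M^2)$, and Routine B costs $O(nD^2M^4)$. □

### 4.2 The Number of Failed Predictions

Every call $\text{Update}(w,t,j)$ satisfies
$$\delta(w,t)\le B_j^{-12},\qquad\delta(w_+,\beta_jt)\le B_j^{-12}. \tag{9}$$
Indeed, the first inequality holds for the top call. By induction on $j$, it implies the second and is passed on to both subcalls. The reason is that after step 2 we have $\delta(\hat w,\beta_jt)\le B_j^{-6}$ in every case, using $B_{j-1}^{-12}\le B_j^{-6}$. Lemma 5(a) then applies.

**Lemma 8** *Let $t'<t$ be the parameters of two consecutive calls of level $j$. Put $u=u_{\beta_j}$ and $B=B_j$. If $\|u(t)-u(t')\|\le B^{-9}$, then the prediction at $t$ does not fail.*

*Proof* Let $w_0,w_1$ be the input and output of the earlier call, and let $w$ be the input of the later one. By (9) and Lemma 5(c), each is within distance $3B^{-12}$ of the corresponding point of the path. We have
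$$S_{w(t)}^{-1}\hat w=Y\,S_{w(t')}^{-1}w_1,\qquad Y:=\big(S_{w(t)}^{-1}S_w\big)\big(S_{w_0}^{-1}S_{w(t')}\big)\in G.$$
By Lemma 1 and $r\le B/4$, each factor of $Y$ is within $\frac9{16}B^{-10}$ of $I$. Thus $\|Y-I\|\le2B^{-10}$, and Lemma 6 gives $\|Yu(t')-u(t)\|\le3B^{-9}$. By (4), $\operatorname{dist}(Yu(t'),u(t))\le6B^{-8}$.

Also $\operatorname{dist}(S_{w(t')}^{-1}w_1,u(t'))\le3B^{-12}$. Invariance and the triangle inequality give $\operatorname{dist}(\hat w,w(\beta_jt))\le7B^{-8}$. Since $2\chi^2\sqrt r\le B/2$, Lemma 5(d) yields $\delta(\hat w,\beta_jt)\le\frac72B^{-7}\le B^{-6}$. □

The next lemma is the key step. The location of its exceptional set depends on the data, but the size of that set is bounded in terms of $n$ and $D$.

**Lemma 9** *Fix $j$, and put $u=u_{\beta_j}$, $B=B_j$,*
$$k=4n^2D^2,\qquad\Delta_j=2+k\log(8n^2B^{10}).$$
*There is a set $E_j\subset\mathbb R$ of at most $n^2k$ points such that $\|u(2^\tau)-u(2^{\tau'})\|\le B^{-9}$ whenever $[\tau',\tau]\subset[0,\infty)$ has distance at least $\Delta_j$ from $E_j$.*

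*Proof* By Rellich's theorem [23, Theorem II.6.1], an analytic one-parameter family of symmetric operators has analytic eigenvalues and orthogonal eigenprojections. Thus
$$P(w(t))=\sum_i\sigma_i(t)^2\,\Pi_i(t),$$
with at most $n$ terms. The analytic functions $\sigma_i>0$ are pairwise distinct outside a discrete set of $t$.

Let $b$ range over an orthonormal basis of $\mathcal J$, and define
$$f_{i,b}(t)=B^{-1}\langle b,\Pi_i(t)u(t)\rangle=\frac{\langle b,\Pi_i(t)w(\beta_jt)\rangle}{B\sigma_i(t)}.$$
These at most $n^2$ functions are analytic, and $u=B\sum_{i,b}f_{i,b}\,b$. By Lemma 6, $|f_{i,b}|\le1$. We show that each $f=f_{i,b}$ has degree at most $k$.

Let $\operatorname{Det}$ and $\operatorname{Adj}$ denote the determinant and adjugate of an operator. The arc $(t,w(t),w(\beta_jt),\sigma_i(t))$ lies in
$$Z=\big\{(t,w,w',\sigma):\ (t,w)\in\Gamma,\ (\beta_jt,w')\in\Gamma,\ \operatorname{Det}(\sigma^2I-P(w))=0\big\}.$$
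This variety has finitely many points over each $t$, so it has dimension one. By Bézout's inequality, $\deg Z\le2nD^2$.

Let $l$ be the rank of $\Pi_i$. Outside the discrete set above, expanding the resolvent of $P(w)$ at $\sigma_i^2$ gives
$$\Pi_i=\left.\frac{l\,\partial_\lambda^{\,l-1}\operatorname{Adj}(\lambda I-P(w))}{\partial_\lambda^{\,l}\operatorname{Det}(\lambda I-P(w))}\right|_{\lambda=\sigma_i^2}.$$
Hence $Cf=A$ along the arc, where $A,C$ are polynomials in $(w,w',\sigma)$ of degree at most $2n-1$, and $C$ does not vanish identically on the arc.

The variety $(Z\times\mathbb C)\cap\{Cf=A\}$ has degree at most $4n^2D^2=k$, and it has dimension at most one where $C\neq0$. So the closure of the lifted arc is one of its components. Projecting this curve to the $(t,f)$-plane shows that $f$ has degree at most $k$.

Let $E_j$ be the union of the sets given by Lemma 2. On $[\tau',\tau]$, each $f_{i,b}(2^{(\cdot)})$ oscillates by at most $n^{-2}B^{-10}$. Summing over $i$ and $b$ proves the lemma. □

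**Proposition 2** *The number $\varphi_j$ of failed predictions of level $j$ satisfies*
$$\varphi_j=O\big(n^6D^4(1+2^{-j}\Lambda)\big),$$
*independently of $\varepsilon$.*

*Proof* The calls of level $j$ have parameters $2^{\tau_1}<2^{\tau_2}<\cdots$, where the $\tau_i$ are multiples of $2^j$. By Lemmas 8 and 9, call $i\ge2$ can fail only if $[\tau_{i-1},\tau_i]$ meets $(\xi-\Delta_j,\xi+\Delta_j)$ for some $\xi\in E_j$.

Each such open interval contains at most $1+2^{1-j}\Delta_j$ of the $\tau_i$. It therefore meets at most $2+2^{1-j}\Delta_j$ of the intervals $[\tau_{i-1},\tau_i]$. Hence
$$\varphi_j\le1+4n^4D^2\,(2+2^{1-j}\Delta_j).$$
Finally, $\Delta_j=O(n^2D^2(2^j+\Lambda))$. □

### 4.3 Iteration Bound

**Theorem 1** *Assume (2), $\delta(w^0,1)\le1/16$ and $0<\varepsilon\le1/4$. In exact real arithmetic, the algorithm of Fig. 1 returns $x,s\in\operatorname{int}\mathcal K$ with $\mathcal Qx+\mathcal Rs=q$ and $\langle x,s\rangle\le\varepsilon$. The number of Newton systems it solves is*
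$$O\Big(\min\Big\{(1+\kappa)\sqrt r\log\frac r\varepsilon,\ \ n^7D^6\log^5\big((2+\kappa)n\big)+n^6D^4\log\log\frac r\varepsilon\Big\}\Big),$$
*with an absolute implied constant.*

*Proof* By (9) and (6), the output is strictly feasible and has gap at most $r/\beta_J^2\le\varepsilon$. The choice of $J$ gives $2^J\le\log(r/\varepsilon)$. Step 2 of the main program takes $O(J+\log\log B_0)$ iterations, which is within both bounds. Apart from its subcalls and the inner loop, each call of Update solves at most two Newton systems.

The recursion has fewer than $2^{J+1}$ calls, and it enters the inner loop at most $2^J$ times. Lemma 7 gives the first bound.

For the second bound, Proposition 2 shows that the number of calls is
$$1+2\sum_{j=1}^J\varphi_j=O\big(n^6D^4(J+\Lambda)\big).$$
The inner loop is entered $\varphi_0=O(n^6D^4\Lambda)$ times, at a cost of $O(nD^2\Lambda^4)$ each. Since $\Lambda=O(\log((2+\kappa)n))$, the result follows. □

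Proposition 1 now gives bounds that do not involve the data.

**Corollary 1** *Under the assumptions of Theorem 1, the number of iterations is at most*
$$C\,\Big(\log^5(2+\kappa)+\log\log\frac1\varepsilon\Big),$$
*where $C$ may be taken to be any of $2^{O(n)}$, $(2n)^{O(r^2)}$ and $(2n)^{O(1+\operatorname{rank}\mathcal Q)}$. If $\mathcal K$ is a product of $N$ second-order cones and half-lines, one may also take $C=(2n)^{O(N)}$.*

*Remark 1* A standard height argument shows that the order $\log\log(1/\varepsilon)$ cannot be improved for methods with strictly feasible output. Start from finitely many fixed algebraic numbers, including the data, and use $\varepsilon$ only in comparisons. Allow arithmetic and the extraction of real roots of monic polynomials of degree at most $r+1$; this covers spectral decompositions.

After $T$ operations, all computed numbers lie in a field of degree $O((r+1)^T)$ and have logarithmic Weil height $O((r+2)^T)$. By Liouville's inequality, a nonzero algebraic number of degree $k$ and height $h$ has absolute value at least $\exp(-kh)$. So $0<\langle x,s\rangle\le\varepsilon$ forces $T=\Omega(\log\log(1/\varepsilon))$. For fixed $n$ and $\kappa$, our algorithm uses $O(\log\log(1/\varepsilon))$ such operations.

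### 4.4 Starting in a Wide Neighborhood

For a strictly feasible pair with Nesterov–Todd scaling point $w$, put $v=S_w^{-1}x=S_ws$. The large-update bound of [3] assumes a starting pair with $\Psi(v)=O(r)$, where
$$\Psi(v)=\sum_i\psi(\lambda_i(v)),\qquad\psi(\xi)=\frac{\xi^2-1}2+\frac{\exp(p(1/\xi-1))-1}p,\qquad p=\max\{1,\ln r\}.$$

**Proposition 3** *For the standard form $s=\mathcal A(x)+q$, a well-centered start can be computed from such a pair in $O((1+\kappa)\sqrt r\log2r)$ iterations.*

*Proof* By [3, Lemma 15], applied with threshold 2, the inner iterations of [3] reach $\Psi(v)\le2$ within this bound. We have $\psi(\xi)\ge(\xi-1)^2/2$ and $\psi(\xi)\ge1/\xi-3/2$. It follows that
$$\varrho:=\|v^2-e\|\le8,\qquad\lambda_{\min}(v^2)\ge1/16. \tag{10}$$

While $\varrho>1/(16\chi^2)$, put $\alpha=1/(256\chi^2\varrho)$ and $c=((1-\alpha)v^2+\alpha e)^{1/2}$. One linear system with the matrix of (5) gives the $z$ for which $(S_w(c+z),S_w^{-1}(c-z))$ satisfies the linear equation in (1). Move to this pair.

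By Lemma 4, $\|z\|\le\chi\|c-v\|\le2\chi\alpha\varrho$. Hence $\|z\|^2\le\alpha\varrho/64\le\alpha/8$ and $\|z\|<1/4\le\lambda_{\min}(c)$, so the new pair is strictly feasible.

For its scaled vector $v_+$, the element $v_+^2$ has the eigenvalues of $P((c+z)^{1/2})(c-z)$. For $a,b\in\operatorname{int}\mathcal K$ it is known [24, Lemma 30], [25, Theorem 4] that
$$\|P(a^{1/2})b-e\|\le\|a\circ b-e\|,\qquad\lambda_{\min}(P(a^{1/2})b)\ge\lambda_{\min}(a\circ b).$$
Since $(c+z)\circ(c-z)=c^2-z^2$, we obtain
$$\varrho_+\le(1-\alpha)\varrho+\frac{\alpha\varrho}{64}\le\varrho-\frac1{512\chi^2},\qquad\lambda_{\min}(v_+^2)\ge\frac{1-\alpha}{16}+\frac{7\alpha}8\ge\frac1{16}.$$
Thus (10) is preserved, and $O(\chi^2)$ steps give $\varrho\le1/(16\chi^2)$. Then (7) with $a=b=v-e$ yields $\delta(w,1)\le\chi^2\|v-e\|\le\chi^2\varrho\le1/16$. □

*Remark 2* Under the hypotheses of [3, Theorem 5 and Remark 1], and for $\varepsilon\le1/4$, the total is therefore always $O((1+\kappa)\sqrt r\log(r/\varepsilon))$, which removes the factor $\log r$. It is also at most (3) plus $O((1+\kappa)\sqrt r\log 2r)$, a term independent of $\varepsilon$.

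## 5 Concluding Remarks

We have given a large-update IPM for the Cartesian $P_*(\kappa)$-SCLCP that retains the best known polynomial bound over general symmetric cones. From a well-centered start, it also replaces the product $(1+\kappa)\log(1/\varepsilon)$ by the sum $\log^5(2+\kappa)+\log\log(1/\varepsilon)$, up to a polynomial in the dimension and the degree of the central path.

Three questions remain. First, we have not optimized the powers of $n$, $D$ and $\log(2+\kappa)$. The exponential lower bound of [16], which concerns straight-line steps, suggests that $D$ cannot be replaced by a polynomial in $n$ for methods that follow the central path. Second, our bounds count iterations in exact arithmetic, and do not address bit complexity. Third, the predictor costs little to add to an existing IPM, but we have not tested it numerically.

## References

1. Faybusovich, L.: Euclidean Jordan algebras and interior-point algorithms. Positivity **1**, 331–357 (1997)
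2. Luo, Z.Y., Xiu, N.H.: Path-following interior point algorithms for the Cartesian $P_*(\kappa)$-LCP over symmetric cones. Sci. China Ser. A **52**, 1769–1784 (2009)
3. Zangiabadi, M., Sayadi Shahraki, M., Mansouri, H.: A large-update interior-point method for Cartesian $P_*(\kappa)$-LCP over symmetric cones. J. Math. Model. Algor. **13**, 537–556 (2014)
4. Lesaja, G., Wang, G.Q., Zhu, D.T.: Interior-point methods for Cartesian $P_*(\kappa)$-linear complementarity problems over symmetric cones based on the eligible kernel functions. Optim. Methods Softw. **27**, 827–843 (2012)
5. Wang, G.Q., Lesaja, G.: Full Nesterov-Todd step feasible interior-point method for the Cartesian $P_*(\kappa)$-SCLCP. Optim. Methods Softw. **28**, 600–618 (2013)
6. Ma, H., Végh, L.A., Vladu, A.: Newton steps are faster for linear complementarity problems. arXiv:2611.07815 (2026)
7. Vavasis, S.A., Ye, Y.: A primal-dual interior point method whose running time depends only on the constraint matrix. Math. Program. **74**, 79–120 (1996)
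8. Allamigeon, X., Dadush, D., Loho, G., Natura, B., Végh, L.A.: Interior point methods are not worse than simplex. In: Proc. 63rd IEEE FOCS (2022)
9. Luo, Z.-Q., Sturm, J.F., Zhang, S.: Superlinear convergence of a symmetric primal-dual path following algorithm for semidefinite programming. SIAM J. Optim. **8**, 59–81 (1998)
10. Basu, S., Mohammad-Nezhad, A.: On the complexity of analyticity in semi-definite optimization. arXiv:2301.06257 (2023)
11. Mohammad-Nezhad, A., Sampourmahani, P., Terlaky, T.: Ramification of weighted central paths and super-linear interior-point methods for semi-definite optimization. arXiv:2611.07080 (2026)
12. Renegar, J.: On the computational complexity of approximating solutions for real algebraic formulae. SIAM J. Comput. **21**, 1008–1025 (1992)
13. Permenter, F.: A geodesic interior-point method for linear optimization over symmetric cones. arXiv:2008.08047v1 (2020)
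14. Darvay, Z.: New interior point algorithms in linear programming. Adv. Model. Optim. **5**, 51–92 (2003)
15. Abbott, J.: Quadratic interval refinement for real roots. ACM Commun. Comput. Algebra **48**, 3–12 (2014)
16. Allamigeon, X., Benchimol, P., Gaubert, S., Joswig, M.: Log-barrier interior point methods are not strongly polynomial. SIAM J. Appl. Algebra Geom. **2**, 140–178 (2018)
17. De Loera, J.A., Sturmfels, B., Vinzant, C.: The central curve in linear programming. Found. Comput. Math. **12**, 509–540 (2012)
18. Monteiro, R.D.C., Adler, I., Resende, M.G.C.: A polynomial-time primal-dual affine scaling algorithm for linear and convex quadratic programming and its power series extension. Math. Oper. Res. **15**, 191–214 (1990)
19. Yomdin, Y.: $C^k$-resolution of semialgebraic mappings. Israel J. Math. **57**, 301–317 (1987)
20. Faraut, J., Korányi, A.: Analysis on Symmetric Cones. Oxford University Press, New York (1994)
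21. Heintz, J.: Definability and fast quantifier elimination in algebraically closed fields. Theoret. Comput. Sci. **24**, 239–277 (1983)
22. Morgan, A., Sommese, A.: A homotopy for solving general polynomial systems that respects $m$-homogeneous structures. Appl. Math. Comput. **24**, 101–113 (1987)
23. Kato, T.: Perturbation Theory for Linear Operators, 2nd edn. Springer, Berlin (1976)
24. Schmieta, S.H., Alizadeh, F.: Extension of primal-dual interior point algorithms to symmetric cones. Math. Program. **96**, 409–438 (2003)
25. Sturm, J.F.: Similarity and other spectral relations for symmetric cones. Linear Algebra Appl. **312**, 135–154 (2000)
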